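# Degree-based tests of the whole W-graph class: tree-like, spatial and general sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests for exchangeable random graphs usually compare a network with one graphon. We ask when a single network contradicts all graphons at once, including those that depend on the number of nodes. We extend the notion of degree from nodes to small patterns and obtain an explicit test whose level holds for every graphon and every network size. We study its power for sparse networks that have a local limit, and we characterize the local limits of $W$-graphs. A limit that is a tree, or that satisfies a polynomial growth condition, comes from $W$-graphs if and only if all its pattern degrees are mixed Poisson. In these two cases our test refutes every limit that any test can refute. A model with finite-range interactions whose limit is deterministic and has no four-cycle is rejected, unless this limit is that of the expected degree distribution model. For unrestricted limits, degrees do not suffice. Using the disproof of the Aldous–Lyons conjecture, we show that valid tests based on sampled neighbourhoods can be consistent against all alternative limits, but that no such test is computable.

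**Keywords:** goodness-of-fit; graphon; local convergence; mixed Poisson distribution; thinning; $W$-graph.

## 1 Introduction

Many statistical models for networks share one assumption: the nodes carry independent and identically distributed latent variables, and the edges are independent given these variables. Block models, latent space models and logistic regressions on i.i.d. node covariates are of this kind. Under this assumption, any dependence between edges is due to the heterogeneity of the nodes.

Ouadah, Robin and Latouche (2020) use the degrees to test one such model at a time. They point out that one of the networks they reject was simulated from a model outside the class. Their test cannot establish this, since another graphon might fit. We study which networks contradict the whole class, and whether degrees are enough to reveal it.

The degrees of single nodes are not enough, so we also count the neighbours of small patterns. We obtain the following results.

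1. A test built on these degrees has its nominal level under every graphon and for every size (Theorem 2).
2. A local limit has mixed Poisson pattern degrees exactly when it results from deleting nodes at random, at any prescribed rate, from another random graph. It is a limit of $W$-graphs exactly when, in addition, these other graphs are limits of finite graphs (Theorems 3 and 4).
3. For limits that are trees or have polynomial growth, the additional condition is automatic. The test then refutes everything that can be refuted (Theorem 5).
4. Consider a finite-range model, such as a sparse exponential random graph, whose limit is deterministic and has no four-cycle. It is rejected unless this limit is that of the expected degree distribution (EDD) model (Theorem 7).
5. For unrestricted limits, no computable and valid test based on sampled neighbourhoods detects every alternative (Theorem 9).

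The power results concern networks whose typical degrees stay bounded. They say nothing about growing degrees.

Throughout, $\mathcal G$ is a simple undirected graph on $n$ nodes, with degrees $D_i$ and maximal degree $\Delta$. A graphon is a symmetric measurable function $\Phi:[0,1]^2\to[0,1]$. In the $W$-graph model $EG(\Phi)$, the nodes receive independent uniform variables $U_i$, and the pairs $\{i,j\}$ are then joined independently with probabilities $\Phi(U_i,U_j)$. Our null hypothesis is
$$H_0:\quad \mathcal G\sim EG(\Phi)\ \text{ for some graphon }\Phi .$$
We assume no smoothness, rank or scaling, and $\Phi$ may depend on $n$. Random geometric graphs, for instance, belong to $H_0$.

Existing tests have smaller null hypotheses. Chatterjee et al. (2024) and Grübel (2026) test whether a graphon is constant. Ding (2026) and Hui and Wang (2026) test specified models. Pelican and Graham (2020) test for strategic interaction under logistic heterogeneity, and Dano et al. (2026) separate homophily from transitivity using several snapshots. The local limits of sparse models with a fixed kernel are branching processes; see Bollobás et al. (2007) and the discussion in Bollobás and Riordan (2011). We know of no earlier description of the limits produced by arbitrary sequences of graphons.

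Our characterization is modelled on three results. Lovász and Szegedy (2006) characterize $W$-graphs by consistency and independence under node sampling. Mecke (1968) characterizes Cox processes through thinning. Veitch and Roy (2019) and Borgs et al. (2019) use random deletion of nodes in the same spirit for graphex processes. Moment conditions for mixtures are classical (Lindsay, 1989), and Hutter (2022) uses related constraints to test whether an exchangeable sequence is i.i.d. The negative result rests on Bowen et al. (2024, 2025), through a consequence due to Lyons et al. (2025).

Section 2 defines the test and controls its level. Section 3 characterizes the sparse limits, gives the power, and treats the stochastic block model (SBM) and the EDD model. Section 4 deals with unrestricted limits. Three lemmas are proved in the Appendix.

## 2 A test for all exchangeable models

### 2.1 Degrees of patterns

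A *pattern* $R=(F,I,o)$ consists of a finite graph $F$ with $v$ nodes, a set $I$ of its nodes called the *core*, and a root $o\in I$. The core must induce a connected subgraph, and every other node of $F$ must be adjacent to it. We often omit $o$ from the notation.

An *occurrence* of $R$ in a graph is an injective map $\sigma$ from the nodes of $F$ to those of the graph that preserves edges and non-edges. Its *degree* is the number of nodes outside $\sigma(F)$ that are adjacent to $\sigma(I)$. For the one-node pattern, this is the usual degree. We set
$$\widehat N_R(k)=\frac1n\,\#\{\text{occurrences of $R$ in $\mathcal G$ with degree }k\}.$$

Starting from any core node, the nodes of $F$ can be ordered so that each is adjacent to an earlier core node. In an occurrence of degree at most $k$, core nodes have fewer than $v+k$ neighbours. Hence, in any graph,
$$\#\{\text{occurrences of degree}\le k\text{ sending a given core node to a given node}\}\le (v+k)^{v-1}.\tag{1}$$

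We call a sequence $(N(k))_{k\ge0}$ *mixed Poisson* if
$$N(k)=\int\frac{\lambda^k}{k!}\,M(d\lambda),\qquad k\ge0,\tag{2}$$
for a finite measure $M$ on $[0,\infty)$. The mixing measure $e^\lambda M(d\lambda)$ may have any total mass. Let $\mathcal Q$ be the set of polynomials $q(\lambda)=\sum_kq_k\lambda^k$ of the form $P(\lambda)^2$ or $\lambda P(\lambda)^2$, where $P\ne0$ has integer coefficients. The solution of the Stieltjes moment problem reads as follows.

**Theorem 1 (Stieltjes).** *A sequence $N$ is mixed Poisson if and only if $\sum_kq_k\,k!\,N(k)\ge0$ for every $q\in\mathcal Q$.*

For a pattern $R$ and a polynomial $q\in\mathcal Q$ of degree $K$, put $b=v+K+1$ and $w=\max_k2^kk!\,|q_k|$. For $n\ge2b$, define
$$S=\sum_{k=0}^K q_k\,n^k\binom{n-v}{k}^{-1}\widehat N_R(k).$$
The weight of each $\widehat N_R(k)$ is at most $w$ in absolute value, so $|S|\le wb^{v-1}$ by (1).

**Lemma 1.** *For every graphon $\Phi$,*
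$$\mathbb E_\Phi S\ge0\qquad\text{and}\qquad \mathbb V_\Phi S\le 4w^2b^{2v}\,\mathbb E_\Phi(\Delta+1)/n .$$

*Proof.* Fix an injective map $\sigma$. Condition on the latent variables of its image and on the edges inside that image. The number of outside nodes adjacent to $\sigma(I)$ is then binomial, with parameters $n-v$ and some $\pi$. If $\sigma$ is an occurrence, its expected contribution to $nS$ is
$$(1-\pi)^{n-v}\,q\big(n\pi/(1-\pi)\big)\ge0,$$
or zero when $\pi=1$. This proves the first claim.

Generate the edges with independent uniform variables $\xi_{ij}$, and form the independent blocks $(U_i,(\xi_{ij})_{j<i})$. Let $Z=nS$, and let $Z_i$ be the same weighted count of occurrences in the graph without node $i$. Since $Z_i$ does not depend on the $i$th block, the Efron–Stein inequality gives $\mathbb V Z\le\sum_i\mathbb E(Z-Z_i)^2$.

Let $A_i$ count the occurrences of degree at most $K+1$ whose core contains $i$ or is adjacent to $i$. Then $|Z-Z_i|\le2wA_i$. By (1), $\sum_iA_i\le nb^v$ and $A_i\le(D_i+1)b^v$. The second claim follows. ∎

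### 2.2 Test and level

Enumerate all pairs of a pattern and a polynomial as $(R_\ell,q_\ell)_{\ell\ge1}$. Let $S_\ell$ be the corresponding statistics, and put $c_\ell=\ell\,w_\ell\,b_\ell^{v_\ell}$. Let $\hat\jmath$ be the largest integer $j\ge0$ such that $2^{-j}n\ge\max(\Delta,8\log n)$, or $0$ if there is none. Put $\hat\varepsilon=(\hat\jmath+1)2^{-\hat\jmath/2}$ and
$$T=\frac1{\hat\varepsilon}\max_\ell\frac{-S_\ell}{c_\ell},\qquad T^*=\frac1{\hat\varepsilon}\inf_\Phi\max_\ell\frac{|S_\ell-\mathbb E_\Phi S_\ell|}{c_\ell}.$$
The maxima run over the $\ell\le n$ with $2b_\ell\le n$, and an empty maximum is zero. The *degree test* rejects $H_0$ when $T\ge12/\sqrt\alpha$. The statistic $T^*$ requires an optimization over all graphons and serves as a benchmark.

**Theorem 2.** *For every $n$, every graphon $\Phi$ and every $z>0$,*
$$\mathbb P_\Phi(T\ge z)\le\mathbb P_\Phi(T^*\ge z)\le(12/z)^2 .$$

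*Proof.* Lemma 1 gives $T\le T^*$, and we may assume $n\ge4$. Let $\delta=2^{-j}$, where $j=0$ or $\delta n\ge8\log n$. We claim that
$$\mathbb P_\Phi(\hat\varepsilon T^*\ge x,\ \Delta\le\delta n)\le81\,\delta/x^2.\tag{3}$$
Since $\hat\varepsilon T^*\le1$, it is enough to consider $x\le1$.

Call $u$ heavy if $\int\Phi(u,u')\,du'>4\delta$. By Chernoff's bound, the probability that some heavy node has degree at most $\delta n$ is at most $ne^{-\delta n/4}\le\delta$ when $j\geq1$. When $j=0$, no node is heavy. If the heavy set has measure above $1/2$, the probability of seeing no heavy node is at most $2^{-n}\le\delta$, and (3) follows.

Otherwise, condition on the absence of heavy nodes. The graph is then a $W$-graph whose graphon $\Phi'$ satisfies $\int\Phi'(u,u')\,du'\le8\delta$ for all $u$. Thus $\mathbb E_{\Phi'}2^\Delta\le ne^{8\delta n}$, and Jensen's inequality gives $\mathbb E_{\Phi'}(\Delta+1)\le12\delta n$. This bound is trivial when $j=0$. By Lemma 1,
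$$\mathbb P_{\Phi'}\Big(\max_\ell\frac{|S_\ell-\mathbb E_{\Phi'}S_\ell|}{c_\ell}\ge x\Big)\le\sum_\ell\frac{48\delta}{\ell^2x^2}\le\frac{79\delta}{x^2},$$
which proves (3). Take $x=z(j+1)2^{-j/2}$ and sum over the possible values $j$ of $\hat\jmath$. The total is at most $81\pi^2/(6z^2)\le144/z^2$. ∎

**Remark 1.** The constants are not optimized, and the test is very conservative at moderate sizes. Its purpose here is to determine which alternatives degrees can detect.

## 3 Case of sparse graphs

### 3.1 Local limits

We use the local convergence of Benjamini and Schramm (2001); see also Aldous and Lyons (2007). Rooted graphs are connected, locally finite and taken up to isomorphism. The ball $B_r$ is the subgraph induced by the nodes within distance $r$ of the root. Probability laws converge when the probabilities of all events $\{B_r\cong F\}$ converge. For a finite graph $\mathcal G$, we write $u(\mathcal G)$ for the law of the component of a uniform root.

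A law is *sofic* if it is a limit of laws $u(\mathcal G)$. Sofic laws form a closed convex set. They are *unimodular*, meaning that
$$\mathbb E\sum_xf(G,o,x)=\mathbb E\sum_xf(G,x,o)$$
for every nonnegative measurable function $f$ of a graph with two marked nodes. A unimodular law on finite graphs is a mixture of laws $u(\mathcal G)$, and is therefore sofic.

Our object of interest is
$$\mathcal W=\{\mu:\ u(\mathcal G_n)\to\mu\text{ in probability, for some }\mathcal G_n\sim EG(\Phi_n),\ n\ge1\}.$$
A diagonal argument shows that $\mathcal W$ is closed.

Let $N_R^\mu(k)$ be the expected number, under $\mu$, of occurrences of $R$ that have degree $k$ and send $o$ to the root. By (1), it is continuous in $\mu$, and the series $\gamma_R^\mu(z)=\sum_kN_R^\mu(k)z^k$ converges for $|z|<1$. Note that $\widehat N_R=N_R^{u(\mathcal G)}$.

For $r\geq1$ and a rooted graph $F$ of radius at most $r$, let $R_r(F)$ be the pattern whose core consists of the nodes within distance $r-1$ of the root. Let $\mathrm{aut}(F)$ count the automorphisms that fix the root.

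The *thinning* $\Theta_p\nu$ of a law $\nu$ is obtained by keeping the root, keeping each other node independently with probability $p$, and taking the component of the root.

**Lemma 2.** *Let $\mu,\nu$ be laws of rooted graphs and let $0<p\le1$.*

*(i) $N^\mu_{R_r(F)}(0)=\mathrm{aut}(F)\,\mu(B_r\cong F)$.*

*(ii) If $\mu$ is unimodular, $N_R^\mu$ does not change when $o$ moves within the core. Conversely, $\mu$ is unimodular if all the numbers $N^\mu_R(0)$ have this invariance.*

*(iii) $\gamma_R^{\Theta_p\nu}(z)=p^{v-1}\gamma_R^\nu(1-p+pz)$ for $0\le z<1$.*

*(iv) $\Theta_p$ is continuous and injective. A ball with positive probability under $\nu$ has positive probability under $\Theta_p\nu$.*

The proof is in Appendix A.1.

### 3.2 Limits of W-graphs

The next theorem shows that one-dimensional conditions on degrees make it possible to undo the thinning of the entire graph.

**Theorem 3.** *For a unimodular law $\mu$, the following are equivalent.*

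*(a) $N_R^\mu$ is mixed Poisson for every pattern $R$.*

*(b) For every $p\in(0,1]$, there is a law $\mu^{(p)}$ such that $\Theta_p\mu^{(p)}=\mu$.*

*In that case, each $\mu^{(p)}$ is unique and unimodular.*

*Proof.* Uniqueness follows from Lemma 2(iv).

Assume (b). The function $t\mapsto p^{v-1}\gamma_R^{\mu^{(p)}}(1-pt)$ is analytic and completely monotone on $(0,1/p)$. It equals $\gamma_R^\mu(1-t)$ on $(0,1)$. Letting $p\to0$, we obtain a completely monotone extension of $\gamma_R^\mu(1-t)$ to $(0,\infty)$. By Bernstein's theorem, this extension is a Laplace transform. Its derivatives at $t=1$ give (2).

Assume now (a), and let $M_R$ represent $N_R^\mu$ as in (2). We have $\int e^{z\lambda}dM_R=\gamma_R^\mu(z)<\infty$ for $0\le z<1$. So these measures, their finite sums and their products with powers of $\lambda$ are determined by their moments. Fix $t=1/p$ and set
$$e_t(R)=t^{v-1}\int e^{(1-t)\lambda}\,M_R(d\lambda).$$
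We will construct a law $\nu$ with $N_R^\nu(0)=e_t(R)$ for all $R$.

*Step 1: two kinds of neighbours.* Let $(F,I)$ be a pattern and let $I'\supseteq I$ be a set of nodes of $F$. Then $(F,I')$ is also a pattern. An outside node is of the first kind if it is adjacent to $I$. It is of the second kind if it is adjacent to $I'$ but not to $I$. Let $a(i,j)$ be $i!\,j!$ times the expected number of rooted occurrences of $F$ with exactly $i$ and $j$ nodes of these kinds.

Let $\mathcal F_{ij}$ be the set of graphs obtained by adding to $F$ exactly $i$ labelled nodes of the first kind and $j$ of the second. Put $M_{ij}=\sum_{F^*\in\mathcal F_{ij}}M_{(F^*,I')}$. Counting the choices of the added nodes gives
$$\int\lambda^k\,dM_{ij}=\sum_{l=0}^k\binom kl\,a(i+l,\,j+k-l).$$
By Pascal's rule, $\lambda M_{ij}$ and $M_{i+1,j}+M_{i,j+1}$ have the same moments, so they are equal.

All these measures are positive, so $M_{ij}\le\lambda^{i+j}M_{00}$. Write $M_{ij}=\lambda^{i+j}h_{ij}(\lambda)M_{00}$. For $M_{00}$-almost every $\lambda>0$, we have $h_{00}=1$ and $h_{ij}=h_{i+1,j}+h_{i,j+1}\ge0$. Hausdorff's moment theorem gives a probability $\rho_\lambda$ on $[0,1]$ such that
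$$h_{ij}(\lambda)=\int s^i(1-s)^j\rho_\lambda(ds).$$
It is measurable in $\lambda$ because its moments are. Choose $\rho_0$ arbitrarily, and let $\overline M$ be the image of $M_{00}(d\lambda)\rho_\lambda(ds)$ under $(x,y)=(\lambda s,\lambda(1-s))$.

Then $M_{ij}$ is the image of $x^iy^j\overline M$ under $x+y$, and $a(i,j)=\int x^iy^j\,d\overline M$. Moreover,
$$i!\,N^\mu_{(F,I)}(i)=\sum_j\frac{a(i,j)}{j!}=\int x^ie^y\,d\overline M,$$
so $M_{(F,I)}$ is the image of $e^y\overline M$ under $x$. Expanding $e^{ty}$ in the identity $e^{(1-t)x+y}=e^{ty}e^{(1-t)(x+y)}$, we obtain
$$e_t(F,I)=\sum_{j\ge0}\frac1{j!}\sum_{F^*\in\mathcal F_{0j}}e_t(F^*,I').\tag{4}$$
When $I'=I$, there is no node of the second kind and $M_{k0}=\lambda^kM_{(F,I)}$. Hence
$$\frac1{k!}\sum_{F^*\in\mathcal F_{k0}}e_t(F^*,I)=t^{v-1}\int\frac{(t\lambda)^k}{k!}\,e^{(1-t)\lambda}\,dM_{(F,I)}.\tag{5}$$

*Step 2: construction of the law.* For a fixed rooted graph $G$, let $e^G(R)$ count the rooted occurrences of $R$ with degree zero. These numbers also satisfy (4), because an occurrence with $j$ nodes of the second kind has exactly $j!$ extensions.

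Suppose that the core of $R$ lies within distance $r-1$ of $o$. Apply (4) successively for $l=1,\dots,r-1$, adding to the core at step $l$ all nodes within distance $l$ of $o$. The nodes created at step $l$ are not adjacent to the previous core, so they lie at distance at least $l+1$. The final patterns are therefore of the form $R_r(F')$. We get
$$e_t(R)=\sum_{F'}c(F')\,\frac{e_t(R_r(F'))}{\mathrm{aut}(F')},\tag{6}$$
where the sum runs over isomorphism classes and $c(F')\ge0$.

The same expansion, with the same coefficients, holds for $e^G$. Taking $G=F'$ and using Lemma 2(i) shows that $c(F')=e^{F'}(R)$.

With $R=R_{r-1}(F)$, equation (6) says that the numbers $e_t(R_r(F))/\mathrm{aut}(F)$ are consistent as $r$ varies. For $r=1$, their total is the sum over $k$ of (5) for the one-node pattern $\bullet$, because a ball $F$ with $k$ non-root nodes has $k!/\mathrm{aut}(F)$ labellings. This total equals $\int e^\lambda dM_\bullet=\sum_kN^\mu_\bullet(k)=1$. By Kolmogorov's theorem, these numbers are the ball probabilities of a law $\nu$. Equation (6) now reads $N_R^\nu(0)=e_t(R)$ for every pattern $R$.

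*Step 3: conclusion.* The left side of (5) is $N_R^\nu(k)$. Lemma 2(iii) then gives
$$N_R^{\Theta_p\nu}(0)=\int e^{t\lambda(1-p)}e^{(1-t)\lambda}\,dM_R=N_R^\mu(0),$$
so $\Theta_p\nu=\mu$. Finally, $M_R$ does not depend on the position of $o$ in the core, and neither does $e_t(R)$. By Lemma 2(ii), $\nu$ is unimodular. ∎

To return to graphons, we use the *blow-up* $\Pi_s\nu$ of a law $\nu$. Replace each node by a clique with an independent Poisson$(s)$ number of copies, and give the root one extra copy, which becomes the new root. Join the copies of adjacent nodes and keep the component of the root. The map $\Pi_s$ is continuous, since the new ball of radius $r$ is generated from the old one.

**Theorem 4.** *For a law $\mu$, the following are equivalent.*

*(a) $\mu\in\mathcal W$.*

*(b) $\mathbb E_{\Phi_n}u(\mathcal G_n)\to\mu$ along a subsequence, for some graphons $\Phi_n$.*

*(c) For every $p\in(0,1]$, there is a sofic law $\mu^{(p)}$ such that $\Theta_p\mu^{(p)}=\mu$.*

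*Moreover, $\Pi_s\nu\in\mathcal W$ for every sofic $\nu$ and every $s>0$.*

*Proof.* Clearly (a) implies (b).

Assume (b). Let $\nu_n$ be the expectation of $u(\cdot)$ for the $W$-graph with graphon $\Phi_n$ on $\lfloor(n-n^{2/3})/p\rfloor$ nodes. This law is sofic by convexity. With probability tending to one, thinning leaves between $n-2n^{2/3}$ and $n$ nodes. The thinned graph can then be obtained from $\mathcal G_n$ by deleting $o(n)$ uniformly chosen non-root nodes. The sizes of the balls in $\mathcal G_n$ are tight, so $\Theta_p\nu_n\to\mu$.

Suppose that a node within distance $r$ of the root has a large degree. A shortest path to it survives thinning with probability at least $p^r$, and its degree then remains large with high probability. Tightness of $(\Theta_p\nu_n)$ therefore implies tightness of $(\nu_n)$. Any limit point of $(\nu_n)$ is sofic and has thinning $\mu$, which proves (c).

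We turn to the last assertion. Given a finite graph $H$, take $\lceil n/(s|H|)\rceil$ disjoint copies of it and use their nodes as blocks of equal size. Let $\Phi_n$ be $1$ between equal or adjacent blocks, and $0$ elsewhere. Two uniform nodes of $\mathcal G_n$ lie in different copies of $H$ with probability tending to one. The numbers of other nodes in the blocks of these two copies converge to independent Poisson$(s)$ variables. By Chebyshev's inequality, $u(\mathcal G_n)\to\Pi_su(H)$ in probability. Since $\mathcal W$ is closed, it contains $\Pi_s\nu$ for every sofic $\nu$.

Finally, assume (c) and take $p=1-e^{-s}$. In the construction of $\Pi_s\mu^{(p)}$, the nodes that receive at least one copy form a graph with law $\Theta_p\mu^{(p)}=\mu$. Given this graph, each of its nodes has a second copy with probability at most $s$. The laws of $B_r$ under $\Pi_s\mu^{(p)}$ and $\mu$ thus differ by at most $\mathbb E_\mu\min(1,s|B_r|)$ in total variation. Letting $s\to0$ proves (a). ∎

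### 3.3 Test and power

Fix $\alpha\in(0,1)$. A sequence of tests *refutes* a sofic law $\mu$ if two conditions hold:

- each test has level $\alpha$ under every $EG(\Phi)$;
- the rejection probability tends to one for every sequence of random graphs such that $u(\mathcal G_n)\to\mu$ in probability.

**Assumption 1.** One of the following holds.

- *Tree-like case:* $\mu$ is supported on trees.
- *Spatial case:* there are constants $C$ and $d$ such that, almost surely and for all $r\ge1$, every set of pairwise non-adjacent nodes in $B_r$ has at most $Cr^d$ elements.

The spatial case covers all graphs obtained by joining points of $\mathbb R^d$ at distance at most one, however the points are distributed. Neither case requires moments of the degrees.

**Lemma 3.** *A unimodular law that satisfies Assumption 1 is sofic.*

For trees of bounded degree, this is the theorem of Elek (2010). The other cases are standard and are proved in Appendix A.2.

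**Theorem 5.** *Let $\mu$ be sofic.*

*(i) Some sequence of tests refutes $\mu$ if and only if $\mu\notin\mathcal W$.*

*(ii) If some $N_R^\mu$ is not mixed Poisson, the degree test refutes $\mu$.*

*(iii) Under Assumption 1, $\mu\in\mathcal W$ if and only if every $N_R^\mu$ is mixed Poisson. The degree test then refutes $\mu$ whenever any sequence of tests does.*

*Proof.* If $\mu\in\mathcal W$, a sequence of null models converges to $\mu$, so $\mu$ cannot be refuted. For the power statements, passing to subsequences reduces the problem to deterministic graphs with $u(\mathcal G_n)\to\mu$. At least $\Delta$ nodes satisfy $|B_2|\ge\Delta$, so $\Delta=o(n)$ and $\hat\varepsilon\to0$.

Suppose that $T^*$ is bounded along a subsequence. Then there are graphons $\Phi_n$ with $S_\ell-\mathbb E_{\Phi_n}S_\ell\to0$ for every $\ell$. Taking $q=1$ and $R=R_r(F)$ gives condition (b) of Theorem 4, so $\mu\in\mathcal W$. Hence $T^*\to\infty$ when $\mu\notin\mathcal W$. With Theorem 2, this proves (i).

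Under the hypothesis of (ii), Theorem 1 provides an index $\ell$ such that $S_\ell\to\sum_kq_kk!\,N_R^\mu(k)<0$. Therefore $T\to\infty$.

If $\mu\in\mathcal W$, its pattern degrees are mixed Poisson by Theorems 4 and 3. Conversely, if they are mixed Poisson, Theorem 3 provides unimodular laws $\mu^{(p)}$. These inherit Assumption 1 by Lemma 2(iv), so they are sofic by Lemma 3. Theorem 4 gives $\mu\in\mathcal W$. ∎

**Remark 2.** For the one-node pattern, the first constraint is $N(1)^2\le2N(0)N(2)$, the inequality behind the estimator of Chao (1984). Larger patterns are necessary. A disjoint union of random $k$-regular graphs, with Poisson proportions over $k$, has Poisson node degrees. Yet an edge, with both ends in the core, always has an even degree, so its degree is not mixed Poisson.

**Remark 3.** Refutation concerns all sequences with a given limit. When $\mu\in\mathcal W$, a particular sequence converging to $\mu$ may still be detectable through features that the limit ignores.

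### Particular cases: SBM and EDD

Among trees, arbitrary graphons produce no limits beyond those approached by block models.

**Corollary 1.** *A law supported on trees belongs to $\mathcal W$ if and only if it lies in the closure of the local limits of SBMs with finitely many blocks and connection probabilities $\kappa_{kl}/n$.*

*Proof.* One direction holds because $\mathcal W$ is closed. For the other, draw a rooted graph from a law $\nu$ and use its nodes as the types of a branching process started from the root. Each individual has Poisson$(s)$ children of each adjacent type. The resulting law $\Gamma_s\nu$ is continuous in $\nu$. For finite $H$, the law $\Gamma_su(H)$ is the local limit of the SBM with $|H|$ equal blocks and $\kappa_{kl}=s|H|\,\mathbf 1\{k\sim l\}$. So $\Gamma_s\mu^{(p)}$ lies in the stated closure.

Take $p=1-e^{-s}$. The law $\mu^{(p)}$ is supported on trees. Keeping only the first child of each type that leads away from the root produces a tree with law $\mu$. Given this tree, each node has a sibling of its own type, or a child of its parent's type, with probability at most $2s$. Hence $\Gamma_s\mu^{(p)}\to\mu$ as $s\to0$. ∎

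**Corollary 2.** *If a unimodular law has mixed Poisson pattern degrees and no four-cycle, it is supported on trees.*

*Proof.* Let $R'$ be a cycle on $k\ge3$ nodes whose core omits one node. Let $R$ be the path formed by this core, with the same core. Under $\mu^{(p)}$ there is no four-cycle, so an occurrence of $R$ extends to at most one occurrence of $R'$, whose degree is smaller by one. Lemma 2(iii) gives $\gamma^\mu_{R'}(1/2)\le2p\,\gamma^\mu_R(1/2)$. Letting $p\to0$, we find that the root lies on no induced cycle. By unimodularity, no node does. ∎

For example, the degree test rejects a graph made of an Erdős–Rényi graph with bounded mean degree and a linear number of uniformly placed triangles.

We now consider models in which the edges interact. A random graph has *range $h$* if the probability of a graph depends only on how many of its balls of radius $h$ are of each type. This includes exponential random graphs built on degrees, shared partners or counts of connected subgraphs of bounded size, with arbitrary parameters depending on $n$. It also includes uniform graphs with prescribed neighbourhood counts, whose tree limits have a Markov structure (Bordenave and Caputo, 2015).

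The sparse EDD model has graphon $\min\{1,g(u)g(u')/n\}$, where $g\ge0$ is integrable. Its local limit, which we call an *EDD tree*, is a Galton–Watson tree. The root has Poisson$(\lambda)$ children, where $\lambda=g(U)\int g$. Every other node has Poisson$(\lambda^*)$ children, where $\lambda^*$ has the size-biased law of $\lambda$.

**Theorem 6 (Mecke, 1968; see also Kallenberg, 2017).** *Suppose that a finite point process on a Polish space is, for every $p\in(0,1)$, the independent $p$-thinning of some point process. Then it is a Poisson process conditionally on a random finite intensity measure.*

**Theorem 7.** *Let $\mathcal G_n$ have a fixed range $h\ge1$. Assume that $u(\mathcal G_n)$ converges in probability to a deterministic law $\mu$ with no four-cycle. If $\mu$ is an EDD tree, then $\mu\in\mathcal W$. Otherwise, the degree test rejects with probability tending to one.*

*Proof.* By Theorem 5(ii), it suffices to show that $\mu$ is an EDD tree when its pattern degrees are mixed Poisson. In that case $\mu$ and all the $\mu^{(p)}$ are supported on trees, by Corollary 2 and Lemma 2(iv).

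Let $\tau\sim\mu$. Removing the edge between the root and a neighbour $x$ leaves a tree $\tau_x$ rooted at $x$ and a tree $\tau^x$ rooted at $o$. To thin $\mu^{(p)}$, we may first thin inside each subtree and then delete children of the root. So the point process $\sum_{x\sim o}\delta_{\tau_x}$ is a $p$-thinning for every $p$. Let $\Lambda$ be the intensity given by Theorem 6, and let $\lambda$ be its total mass.

For a bounded function $f$ of a rooted tree, let $Jf$ vanish unless the root has exactly one child. In that case, $Jf$ is the value of $f$ on the subtree of this child. Set
$$\beta(f,g)=\mathbb E\sum_{x\sim o}f(\tau_x)\,g(\tau^x).$$
By unimodularity, $\beta$ is symmetric on nonnegative functions. It is therefore absolutely convergent and symmetric on bounded functions whenever one argument has the form $Jf$. The Mecke equation for Poisson processes gives
$$\beta(f,g)=\mathbb E[\Lambda(f)\,g(\tau)],\qquad\beta(f,Jg)=\mathbb E[e^{-\lambda}\Lambda(f)\Lambda(g)].$$
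In particular, $\mathbb E[e^{-\lambda}\Lambda(f)^2]=\beta(Jf,f)=\mathbb E[\Lambda(Jf)f(\tau)]$. Thus
$$\Lambda(Jf)=0\ \text{a.s.}\quad\Longrightarrow\quad\Lambda(f)=0\ \text{a.s.}\tag{7}$$

Next we use a switching argument. Let $f$ be bounded and depend on a ball of radius $r$, and put $\rho=3h+r+1$. Consider two oriented edges $(x,y)$ and $(x',y')$ of $\mathcal G_n$. Call this pair good if both conditions below hold:

- the nodes within distance $\rho$ of the four endpoints induce a forest with two components, one for each edge;
- once the two edges are removed, $J^h1=1$ on the trees at $x$ and $x'$, and $J^{h+1}1=1$ on the trees at $y$ and $y'$.

Replace the two edges by $(x,y')$ and $(x',y)$. This is an involution on graphs with a marked good pair. Both edges lie in the middle of long paths, so every ball of radius $h$ keeps its type. The probability of the graph is therefore unchanged.

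Consequently, the expected sum over good pairs of $J^hf(\tau_x)\,J^{h+1}f(\tau_y)$ equals that of $J^hf(\tau_x)\,J^{h+1}f(\tau_{y'})$. At most $2n$ oriented edges join two nodes of degree two. Since $\mu$ is a locally finite tree, only $o(n^2)$ pairs of them violate the first condition, in expectation. Put
$$\langle f,g\rangle=\beta(J^hf,J^{h+1}g)=\mathbb E[e^{-\lambda}\Lambda(J^hf)\Lambda(J^hg)].$$
Dividing by $n^2$ and using convergence in probability, we obtain
$$\langle f,f\rangle\langle1,1\rangle=\langle f,1\rangle^2.$$

If $\lambda=0$ almost surely, then $\mu$ is the trivial EDD tree. Otherwise $\langle1,1\rangle>0$ by (7). Equality in the Cauchy–Schwarz inequality gives a constant $c_f$ such that $\Lambda(J^h(f-c_f))=0$ almost surely. Applying (7) $h$ times yields $\Lambda(f)=c_f\lambda$. Countably many such functions determine a measure, so $\Lambda=\lambda Q$ for a deterministic probability $Q$.

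We now have $\beta(f,g)=Q(f)\,\mathbb E[\lambda g(\tau)]$. Symmetry with $f=1$ gives
$$Q(g)\,\mathbb E\lambda=\mathbb E[\lambda g(\tau)]\qquad\text{for all }g\ge0.$$
If $g$ is the indicator of the one-node tree, the right side is positive and finite, so $\mathbb E\lambda<\infty$. For general $g$, the identity says that, under $Q$, the root has Poisson$(\lambda^*)$ children whose subtrees are independent with law $Q$. Hence $\mu$ is an EDD tree. ∎

## 4 Unrestricted limits

Without Assumption 1, Theorems 3 and 4 differ only in whether the laws $\mu^{(p)}$ are sofic. We show that this difference is real, and that no algorithm based on sampled neighbourhoods can overcome it.

A *local test* is a sequence of functions $\psi_m$ with values in $\{0,1\}$, where $\psi_m$ is applied to $m$ independent balls of radius $m$. This describes snowball sampling from a very large network of unknown size. The test has level $\alpha$ if $\mathbb E_\mu\psi_m\le\alpha$ for all $m$ and all $\mu\in\mathcal W$. It is consistent against $\mu$ if $\mathbb E_\mu\psi_m\to1$. It is computable if a single algorithm evaluates all the $\psi_m$, with no limit on running time.

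We rely on the following consequence of Bowen et al. (2024, 2025).

**Theorem 8 (Lyons, Terlov and Vidnyánszky, 2025).** *No computable function $L(\varepsilon,r)$ has the following property. For every finite graph with degrees at most 3, there is one with at most $L(\varepsilon,r)$ nodes whose distribution of balls of radius $r$ is within $\varepsilon$ of its own in total variation.*

**Lemma 4.** *Let $\nu$ be unimodular with degrees at most 3. Then $\Pi_{1/4}\nu$ is sofic, is supported on finite graphs, and has mixed Poisson pattern degrees. It belongs to $\mathcal W$ if and only if $\nu$ is sofic.*

The proof is in Appendix A.3.

**Theorem 9.** *Let $\alpha\in(0,1)$.*

*(i) Some sofic law has mixed Poisson pattern degrees and does not belong to $\mathcal W$.*

*(ii) Some local test of level $\alpha$ is consistent against every $\mu\notin\mathcal W$.*

*(iii) No computable local test of level $\alpha$ is consistent against every sofic $\mu\notin\mathcal W$. This remains true if only laws supported on finite graphs are considered.*

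*Proof.* For (ii), enumerate the events $\{B_r\cong F\}$ as $(A_l)_{l\ge1}$, with $A_l$ of radius at most $l$. Let $\hat\mu$ be the empirical law of the sample, and put
$$d_m(\mu)=\sum_{l\le m}2^{-l}|\hat\mu(A_l)-\mu(A_l)|.$$
Then $\mathbb E_\mu d_m(\mu)\le m^{-1/2}$. Reject when $\inf_{\mu\in\mathcal W}d_m(\mu)>1/(\alpha\sqrt m)$. Markov's inequality gives the level, and consistency follows because $\mathcal W$ is closed.

For (iii), suppose that such a test exists. We may increase $\alpha$ to a rational number below one. For a law $\nu$ with degrees at most 3, let $g_m(\nu)$ be the expectation of $\psi_m$ under $\Pi_{1/4}\nu$. This is a polynomial in the finitely many probabilities of balls of radius $m$ under $\nu$. Its coefficients are Poisson expectations of bounded computable functions, so they can be computed to any precision. By Lemma 4, for unimodular $\nu$,
$$\nu\text{ is sofic}\iff g_m(\nu)\le\alpha\ \text{ for all }m.\tag{8}$$

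As in Bowen et al. (2024), we now compare inner and outer approximations. For $m\le L$, compute a polynomial $g_{m,L}$ with rational coefficients such that $g_m-1/L\le g_{m,L}\le g_m$ on probability vectors. Let $\mathcal K_L$ be the set of laws of balls of radius $L$, with degrees at most 3, that satisfy two families of constraints:

- the invariance equations of Lemma 2(ii) for $N_R(0)$, for all patterns with at most $L$ nodes;
- the inequalities $g_{m,L}\le\alpha$, for all $m\le L$.

By (8), $\mathcal K_L$ contains the ball distribution of every finite graph with degrees at most 3.

Given a rational $\varepsilon>0$ and an integer $r$, search for an $L\ge r$ with the following property. Every element of $\mathcal K_L$ is within $\varepsilon$, at radius $r$, of a graph with at most $L$ nodes and degrees at most 3. For each $L$, this property is decidable by Tarski's theorem.

The search terminates. Otherwise, choose a violating element of $\mathcal K_L$ for each $L$. By compactness, a subsequence converges to a law $\nu$. This law is unimodular by Lemma 2(ii) and sofic by (8). Deleting the edges at nodes of degree above 3 in an approximating sequence shows that $\nu$ is a limit of graphs with degrees at most 3. Yet $\nu$ is at distance at least $\varepsilon$ from all such graphs at radius $r$, which is impossible.

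The search thus computes a function excluded by Theorem 8. This proves (iii).

For (i), suppose that every unimodular law with degrees at most 3 were sofic. Then (8) would hold with $g_m=0$, and the same search would contradict Theorem 8. So a non-sofic $\nu$ exists, and $\Pi_{1/4}\nu$ has the required properties by Lemma 4. ∎

**Remark 4.** Part (iii) concerns local tests, which do not know $n$. It does not apply to $T^*$, which compares the network only with $W$-graphs of its own size.

## References

Aldous, D. and R. Lyons (2007). Processes on unimodular random networks. *Electron. J. Probab.* 12, 1454–1508.

Benjamini, I. and O. Schramm (2001). Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.* 6, no. 23.

Bollobás, B., S. Janson and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31, 3–122.

Bollobás, B. and O. Riordan (2011). Sparse graphs: metrics and random models. *Random Structures Algorithms* 39, 1–38.

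Bordenave, C. and P. Caputo (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* 163, 149–222.

Borgs, C., J. Chayes, H. Cohn and V. Veitch (2019). Sampling perspectives on sparse exchangeable graphs. *Ann. Probab.* 47, 2754–2800.

Bowen, L., M. Chapman, A. Lubotzky and T. Vidick (2024). The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110.

Bowen, L., M. Chapman and T. Vidick (2025). The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173.

Calinescu, G., H. Karloff and Y. Rabani (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 358–372.

Chao, A. (1984). Nonparametric estimation of the number of classes in a population. *Scand. J. Statist.* 11, 265–270.

Chatterjee, A., S. Dan and B. B. Bhattacharya (2024). Higher-order graphon theory: fluctuations, degeneracies, and inference. arXiv:2404.13822.

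Dano, K., B. S. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.

Ding, W. (2026). Testing conditional moment restrictions in networks. arXiv:2611.11183.

Elek, G. (2010). On the limit of large girth graph sequences. *Combinatorica* 30, 553–563.

Grübel, R. (2026). Tests of graph homogeneity, subgraph counts, and quasirandomness. arXiv:2609.02214.

Hui, Q. and T. Wang (2026). Hub neighbor-degree diagnostics for sparse random graphs. arXiv:2607.26624.

Hutter, M. (2022). Testing independence of exchangeable random variables. arXiv preprint.

Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17, 722–740.

Lovász, L. and B. Szegedy (2006). Limits of dense graph sequences. *J. Combin. Theory Ser. B* 96, 933–957.

Lyons, C., G. Terlov and Z. Vidnyánszky (2025). The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv preprint.

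Mecke, J. (1968). Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse. *Z. Wahrsch. Verw. Gebiete* 11, 74–81.

Ouadah, S., S. Robin and P. Latouche (2020). Degree-based goodness-of-fit tests for heterogeneous random graph models: independent and exchangeable cases. *Scand. J. Statist.* 47, 156–181. arXiv:1507.08140.

Pelican, A. and B. S. Graham (2020). An optimal test for strategic interaction in social and economic network formation between heterogeneous agents. arXiv:2009.00212.

Veitch, V. and D. M. Roy (2019). Sampling and estimation for (sparse) exchangeable graphs. *Ann. Statist.* 47, 3274–3299.

## A Appendix

### A.1 Proof of Lemma 2

(i) A rooted occurrence of $R_r(F)$ with degree zero contains all the neighbours of its core. By induction on the distance to the root, its image is $B_r$. These occurrences are thus the rooted isomorphisms from $F$ to $B_r$.

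(ii) For two core nodes $o$ and $o'$, apply unimodularity to the number of occurrences of degree $k$ that send $(o,o')$ to the two marked nodes. This gives the invariance.

Conversely, let $F$ have all its nodes within distance $r\ge1$ of an edge $\{o,o'\}$. Let $I$ consist of the nodes within distance $r-1$ of this edge. Consider the expected number of oriented edges leaving the root whose neighbourhood of radius $r$ is isomorphic to $(F,o,o')$. As in (i), it equals $N^\mu_{(F,I,o)}(0)$ divided by the number of automorphisms fixing $o$ and $o'$. The invariance therefore says that the induced measure on graphs with a marked oriented edge is unchanged by reversing this edge. This property is equivalent to unimodularity (Aldous and Lyons, 2007, Proposition 2.2).

(iii) A rooted occurrence survives with probability $p^{v-1}$. Each outside neighbour of its core survives independently with probability $p$.

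(iv) The thinned ball of radius $r$ is generated from the original one, which gives continuity. A given ball survives entirely with positive probability. By (iii) and analyticity, $\Theta_p\nu$ determines every $\gamma_R^\nu$, and hence $\nu$ by (i). ∎

### A.2 Proof of Lemma 3

Delete all edges at nodes of degree above $K$. This preserves unimodularity and Assumption 1, and the resulting laws converge to the original one as $K\to\infty$. So we may assume that the degrees are at most $K$. The tree-like case is then the theorem of Elek (2010).

In the spatial case, we have $|B_r|\le(K+1)Cr^d$. We use the random partition of Calinescu et al. (2005). Draw $\rho$ uniformly in $\{1,\dots,L\}$ and give the nodes independent uniform labels. Assign each node to the node with the smallest label within distance $\rho$. Then delete the edges whose ends have different assignments. The resulting law is unimodular and supported on finite graphs, so it is sofic.

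Given $\rho$, an edge at a node $x$ is deleted with probability at most
$$1-\frac{|B_{\rho-1}(x)|}{|B_{\rho+1}(x)|}\le\log\frac{|B_{\rho+1}(x)|}{|B_{\rho-1}(x)|},$$
where $B_r(x)$ is the ball centred at $x$. The average over $\rho$ is at most $2L^{-1}\log|B_{L+1}(x)|$, which tends to zero. These sofic laws therefore converge to the original law as $L\to\infty$. ∎

### A.3 Proof of Lemma 4

The variable $1+\text{Poisson}(s)$ is the size-biased version of Poisson$(s)$. So the expected mass sent by the root of $\Pi_s\nu$ is $1/s$ times the expected mass sent by all copies of $o$, when every node has Poisson$(s)$ copies. The same holds for the mass received. Unimodularity of $\nu$ thus implies that of $\Pi_s\nu$.

For $s=1/4$, a node receives a copy with probability below $1/4$. At most $3^r$ paths of length $r$ start from the root, so its component is almost surely finite. Hence $\Pi_{1/4}\nu$ is sofic.

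Poisson thinning gives $\Theta_p\Pi_{s/p}\nu=\Pi_s\nu$. By Theorem 3, the pattern degrees are mixed Poisson. If $\nu$ is sofic, then $\Pi_{1/4}\nu\in\mathcal W$ by Theorem 4.

Conversely, assume that $\Pi_{1/4}\nu\in\mathcal W$. By Theorem 4 and the injectivity of $\Theta_p$, the law $\Pi_s\nu$ is sofic for every $s\ge1/4$. It remains to undo the blow-up.

Call two nodes twins if they have the same closed neighbourhood. Twin classes are cliques, and two classes are either completely joined or not joined at all. Given a graph $G$, form $G^*$ by replacing each class of size $c$ with a clique of size $[c/s]$, the nearest integer to $c/s$. Put $\omega=s[c/s]/c\le2$, where $c$ is now the size of the class of the root.

For finite $G$ with $G^*$ nonempty, $u(G^*)$ is obtained by weighting $u(G)$ with $\omega$, normalizing, and applying the replacement. Both $\omega$ and the new ball of radius $r$ depend only on the old ball of radius $r+2$. The same operation applied to $\Pi_s\nu$ therefore gives a sofic law $\nu_s$, provided that $\mathbb E\omega>0$.

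Let $s\to\infty$. With probability tending to one, each node within distance $r+3$ of the root receives between $0.9s$ and $1.1s$ copies. Near the root, the twin classes of the blow-up then correspond to those of the original graph. The latter have at most four nodes, so rounding recovers their sizes exactly. Moreover, $\omega\to1$ in probability. Hence $\nu_s\to\nu$, and $\nu$ is sofic. ∎
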